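# Fixed Points of Element-Set Dissimilarities: An Exact Existence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $t$-cluster is a set that coincides with the set of all elements whose dissimilarity to it is at most $t$. Genkin and Muchnik found three separate conditions under which $t$-clusters exist. We consider a general class of conditions that includes all three. The elements are divided into kinds, inequalities of ultrametric form are imposed between chosen kinds, and potentials are assumed on chosen groups of kinds. We determine exactly which of these conditions guarantee a $t$-cluster. The criterion can be checked in polynomial time. Its sufficiency also strengthens the negative cycle theorem for Boolean networks, and its necessity is proved by a probabilistic construction. We further determine which kinds of elements can always be kept in a cluster as the threshold grows.

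**Keywords.** Fixed points; Element-set dissimilarity; Ultrametric inequality; Boolean networks; Hierarchical clustering.

## 1. Introduction

Defining a cluster as a fixed point brings many clustering methods into one framework. Such a definition does not ensure that any cluster exists, however. It is therefore useful to know which assumptions about the dissimilarity are really needed.

We work in the setting of Genkin and Muchnik (1993). Let $U$ be a finite set. An *element-set dissimilarity* (ESD) is a real function $\pi(x,A)$ of $x\in U$ and $A\subseteq U$. A *$t$-cluster* is a fixed point, possibly empty, of the map

$$V_t(A)=\{x\in U:\pi(x,A)\le t\}. \tag{1.1}$$

Write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. An ESD is *point-non-increasing* if $\pi(x,A+x)\le\pi(x,A-x)$ always holds, and *point-independent* if equality always holds. Genkin and Muchnik (1993, Propositions 2.1, 2.4 and 2.5) proved that $t$-clusters exist for all $t$ in three cases:

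- $\pi$ is *non-increasing* in its set argument;
- $\pi$ is *integrable*, that is, $\pi(x,A)=f(A+x)-f(A-x)$ for some set function $f$;
- $\pi$ is *weak decreasing*, that is, it is point-non-increasing and satisfies the ultrametric inequality

$$\pi(x,A+y)\le\max\{\pi(x,A),\pi(y,A)\}\quad\text{for } x\in A,\ y\in U. \tag{1.2}$$

In the last case they also showed that a cluster extends to a cluster at every higher threshold. They left the general existence problem open.

The maps (1.1) are studied elsewhere as Boolean networks. A network has a fixed point if its signed interaction graph has no negative cycle (Aracena 2008; Richard 2010). Neary (2026) gives a related characterization for binary games with strategic substitutes. The closest result to ours is that of Richard (2010, Definition 5 and Lemma 5), who showed that one need only count the interactions in which one available change makes another available. We take this relation from him. Similar relations are used by Noual (2016) and by Achlioptas and Iliopoulos (2016).

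Richard's graph records only whether two changes have the same direction. It therefore does not distinguish an addition that causes a removal from a removal that causes an addition. Ultrametricity rests on exactly this distinction, and even complete linkage can have negative cycles. We keep the two directions apart, and replace negative cycles by a more restrictive obstruction, which we call a knot. The main result, Proposition 2.1, states that a condition in our class guarantees clusters if and only if it provides a potential on every knot.

This result characterizes conditions, not individual ESD's. For an individual ESD the existence problem includes the kernel problem for digraphs, which is NP-complete (Chvátal 1973). There are also fixed point theorems that use other information, such as those of Shih and Dong (2005) and Richard (2018), and we do not claim to include them.

Section 2 states the criterion and proves its sufficiency. Section 3 proves its necessity. Section 4 treats changes of the threshold. Section 5 recovers the known conditions and gives new examples.

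## 2. An Existence Criterion for $t$-clusters

### A. Moves

Fix a level $t$. Each element $x$ has two *moves*. The addition $x^+$ is *open* at $A$ if $x\notin A$ and $\pi(x,A)\le t$, and it leads to $A+x$. The removal $x^-$ is open at $A$ if $x\in A$ and $\pi(x,A)>t$, and it leads to $A-x$. Thus the $t$-clusters are the sets with no open move. A *run* is a finite sequence of moves, possibly empty, each of which is open when it is made.

A move $u$ *triggers* a move $v$ if there is a set at which $u$ is open and $v$ is not, while $v$ is open after $u$ is made. For $x\ne y$, eliminating $t$ from this definition shows that each trigger below is absent at all levels iff the corresponding inequality holds:

$$y^+\to x^-:\quad \pi(x,A+y)\le\max\{\pi(x,A),\pi(y,A)\}\quad (x\in A,\ y\notin A), \tag{2.1a}$$

$$y^+\to x^+:\quad \pi(x,A)\le\max\{\pi(x,A+y),\pi(y,A)\}\quad (x\notin A,\ y\notin A), \tag{2.1b}$$

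$$y^-\to x^+:\quad \pi(x,A-y)\ge\min\{\pi(x,A),\pi(y,A)\}\quad (x\notin A,\ y\in A), \tag{2.1c}$$

$$y^-\to x^-:\quad \pi(x,A)\ge\min\{\pi(x,A-y),\pi(y,A)\}\quad (x\in A,\ y\in A). \tag{2.1d}$$

The first of these is (1.2). In the same way, $\pi$ is point-non-increasing iff at no level does one of $x^+,x^-$ trigger the other.

### B. Schemes

Let $K$ be a finite set of *kinds*. The symbols $k^+$ and $k^-$, $k\in K$, are called *types*, and each is the *opposite* of the other. For $X\subseteq K$ put $X^\pm=\{k^+,k^-:k\in X\}$. A *scheme* consists of $K$, a digraph $H$ on $K^\pm$ with loops allowed, and a family $\mathcal P$ of subsets of $K$, possibly empty.

Suppose each element of $U$ is assigned a kind. A kind may have any number of elements, including none. If $x$ has kind $k$, its moves $x^+,x^-$ have types $k^+,k^-$. An ESD *obeys* the scheme at level $t$ if:

- **S1.** Whenever $u$ triggers $v$, there is an arc of $H$ from the type of $u$ to the type of $v$.
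- **S2.** For each $P\in\mathcal P$, some set function strictly decreases with every open move of an element whose kind is in $P$.

When S1 is required at all levels, each missing arc imposes one of the inequalities (2.1) between two kinds. The function in S2 is a generalized ordinal potential in the sense of Monderer and Shapley (1996), and we simply call it a *potential*. It may depend on $P$ and $t$.

A nonempty set $X\subseteq K$ is a *knot* if the induced subgraph $H[X^\pm]$ is strongly connected. A scheme is *admissible* if every knot is contained in a member of $\mathcal P$.

### C. The criterion

**Proposition 2.1.** *For every scheme, the following are equivalent:*

- (i) *the scheme is admissible;*
- (ii) *whenever an ESD obeys the scheme at level $t$, there is a run from every subset to a $t$-cluster;*
- (iii) *every point-non-increasing ESD that obeys the scheme at all levels has a $t$-cluster for each $t$.*

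An *$S$-move* is a move whose type belongs to $S$.

**Lemma 1.** *Let $\pi$ obey an admissible scheme at level $t$, and let $S\subseteq K^\pm$. From every subset there is a run of $S$-moves ending at a set where no $S$-move is open.*

*Proof.* Say that such a run *settles* $S$. We use induction on $|S|$, the case $S=\emptyset$ being trivial.

First suppose that $S$ contains a type $\alpha$ but not its opposite. Settle $S-\alpha$. If a move of type $\alpha$ is then open, make it, settle $S-\alpha$ again, and continue. No move of type $\alpha$ is ever undone, so at most $|U|$ of them are made. When the process stops, $S$ is settled.

Next suppose that $H[S]$ is not strongly connected. Split $S$ into nonempty sets $S_1,S_2$ with no arc from $S_2$ to $S_1$. Settle $S_1$ and then $S_2$. By S1, the second run opens no $S_1$-move, so $S$ is settled.

In the remaining case $S=X^\pm$ for a knot $X$. By admissibility and S2, some function decreases with every open $S$-move. Hence runs of $S$-moves have bounded length, and a maximal one settles $S$. ■

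*Proof of Proposition 2.1.* Lemma 1 with $S=K^\pm$ shows that (i) implies (ii). Clearly (ii) implies (iii). Proposition 3.1 below shows that (iii) implies (i). ■

To test admissibility, start with $X=K$. Repeatedly delete a kind whose two types lie in different strong components of $H[X^\pm]$. No member of a knot is ever deleted. At the end, each strong component has the form $Y^\pm$ for a knot $Y$, and every knot is contained in one of these sets $Y$. It remains to compare them with the members of $\mathcal P$. The time required is polynomial in the size of the scheme.

## 3. ESD's Without $t$-clusters

**Proposition 3.1.** *If a scheme is not admissible, then some point-non-increasing ESD with values in $\{0,1\}$ obeys it at all levels and has no $0$-cluster.*

The proof occupies this section. Given any map $A\mapsto E(A)\subseteq U$, define

$$\pi_E(x,A)=\begin{cases}0,& x\in A\,\triangle\,E(A),\\ 1,&\text{otherwise,}\end{cases} \tag{3.1}$$

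where $\triangle$ denotes symmetric difference. For $0\le t<1$, the elements with an open move at $A$ are exactly those of $E(A)$. For $t<0$ the open moves are all the possible removals, and for $t\ge1$ they are all the possible additions. At these outer levels nothing is triggered and $|A|$ or $-|A|$ is a potential, so every scheme is obeyed. It therefore suffices to choose nonempty sets $E(A)$ with the required properties at level $0$.

The moves will follow a closed walk in a knot. The difficulty is that *every* subset needs an open move, including subsets where the next type in the walk has been used up. The supply of that type must then be restored without creating a forbidden trigger.

### A. The ground set

Let $X$ be a knot contained in no member of $\mathcal P$. Choose a closed walk

$$\alpha_0\to\alpha_1\to\dots\to\alpha_{L-1}\to\alpha_0$$

in $H[X^\pm]$ that visits every type of $X^\pm$. By traversing it twice if necessary, assume $L\ge3$. Indices are taken modulo $L$. For each $j$ fix an index $j^*$ such that $\alpha_{j^*}$ is opposite to $\alpha_j$.

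Let $N$ be a large integer, and put

$$q=(2LN)^{-2^L},\qquad M=N+N/q.$$

The set $U$ is the disjoint union of parts $U_0,\dots,U_{L-1}$. Each part consists of $M$ disjoint *blocks* of $L$ elements. The elements of $U_j$ have the kind underlying $\alpha_j$.

Let $Z$ be the union of those $U_j$ for which $\alpha_j$ is an addition type. We represent a subset $A$ by $F=A\triangle Z$, and write $E(F)$ for $E(A)$. For an element of $U_j$, *deletion* from $F$ is then a move of type $\alpha_j$, and *insertion* into $F$ is a move of type $\alpha_{j^*}$.

Define

$$\delta_j(F)=\max\{0,\,N-|F\cap U_j|\},\qquad \delta(F)=\sum_j\delta_j(F),\qquad J(F)=\{j:\delta_j(F)\ge L\}.$$

Call $F$ *regular* if $\delta(F)\le L^2$.

### B. Phases and labels

We use the local lemma (Erdős and Lovász 1975; Alon and Spencer 2008, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

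**Lemma 2.** *For large $N$, one can give every $G\subseteq U$ a phase $\theta(G)\in\mathbb Z_L$ and a label $\lambda(G)$, which is a block or the symbol $*$, so that the following hold for every regular $F$.*

- (a) *For each $j$ there is $x\in F\cap U_j$ with $\lambda(F-x)=*$ and $\theta(F-x)=j+1$.*
- (b) *For each $j\in J(F)$ there is a block $b\subseteq U_j\setminus F$ such that $\lambda(G)=b$ whenever $F\subsetneq G\subsetneq F\cup b$, while $\lambda(F\cup b)=*$ and $\theta(F\cup b)=j^*+1$.*

*Proof.* Let $C(G)$ be the set of blocks that meet $G$ and lie in a part $U_j$ with $\delta_j(G)>0$. Then $|C(G)|\le LN$. Make all the following choices independently. Choose $\theta(G)$ uniformly. Put $\lambda(G)=*$ with probability $1/2$, and otherwise choose $\lambda(G)$ uniformly from $C(G)$, using $*$ if $C(G)$ is empty.

Fix a regular $F$ and an index $j$. In (a) there are at least $N-L^2$ candidates $x$. They succeed independently, each with probability at least $1/(2L)$. So (a) fails with probability at most

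$$p=\exp\bigl(-(N-L^2)/(2L)\bigr).$$

In (b), at least $M-N$ blocks of $U_j$ are disjoint from $F$. Let $b$ be one of them. If $F\subsetneq G\subsetneq F\cup b$, then $\delta_j(G)>0$ because $\delta_j(F)\ge L$, and so $b\in C(G)$. Hence each of the $2^L-1$ sets named in (b) meets its requirement with probability at least $1/(2LN)$. The block thus succeeds with probability at least $q$. Different blocks involve different sets, so (b) fails with probability at most

$$(1-q)^{N/q}\le e^{-N}\le p.$$

There are at most $2L$ failure events for each $F$. They depend only on choices made at sets $G$ with $|G\triangle F|\le L$. We may therefore take $D=2L(|U|+1)^{2L}$. For fixed $L$, the number $|U|=L^2M$ is polynomial in $N$, and so is $D$. Since $p$ decreases exponentially, the local lemma applies for large $N$. ■

Fix such phases and labels. A pair $(F,b)$ with $F$ regular and $b$ as in (b) is a *ladder*. Its *top* is $F\cup b$, and the sets strictly between $F$ and $F\cup b$ are its *inner* sets. We shall use three facts.

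- An inner set $G$ determines its ladder, since $b=\lambda(G)$ and $F=G\setminus b$.
- A set labeled $*$ is not inner.
- Inner sets have $\delta<L^2$, and tops have $\delta\le L^2-L$.

Define the *waiting time* $w(F)$ as the least $i\in\{0,\dots,L-1\}$ such that $\theta(F)+i=j^*$ for some $j\in J(F)$. If $J(F)=\emptyset$, put $w(F)=L$. Call $F$ *timely* if it is not inner and

$$\delta(F)+w(F)\le L^2. \tag{3.2}$$

Every top is timely. So is every non-inner set with $J(F)=\emptyset$, since then $\delta(F)\le L(L-1)$.

### C. The open moves

Exactly one of the following rules applies to each $F$.

- **R1.** If $F$ is not regular, $E(F)$ is the union of the sets $U_j\setminus F$ with $\delta_j(F)>0$.
- **R2.** If $F$ is inner, $E(F)=\lambda(F)\setminus F$.
- **R3.** If $F$ is timely and $w(F)>0$, then $E(F)=\{x\}$, with $x$ given by (a) for $j=\theta(F)$.
- **R4.** In every other case $F$ is regular and $J(F)\ne\emptyset$. Choose $j\in J(F)$, subject to $j^*=\theta(F)$ if $w(F)=0$. Let $E(F)$ be a block given by (b) for this $j$.

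Every $E(F)$ is nonempty. By R3 and R4,

$$\text{all moves open at a timely set } F \text{ have type } \alpha_{\theta(F)}. \tag{3.3}$$

**Lemma 3.** *Let the move of $x\in E(F)$ lead from $F$ to $F'$. Then at least one of the following holds:*

- (I) *$E(F')\subseteq E(F)-x$;*
- (II) *$F'$ is timely and the move has type $\alpha_{\theta(F')-1}$.*

*A move made under R3 always satisfies (II).*

*Proof.* Suppose R1 applies to $F$. Then $\delta(F')=\delta(F)-1\ge L^2$, and no $\delta_j$ has increased. If $F'$ is not regular, (I) follows directly. Otherwise $\delta(F')=L^2$, so $F'$ is not inner, and (3.2) excludes R3. Thus R4 applies to $F'$. It gives $E(F')\subseteq U_j\setminus F'$ for some $j$ with $\delta_j(F)\ge\delta_j(F')>0$, and again (I) holds.

Under R2 or R4 the move goes along a ladder, say with block $b\subseteq U_j$. If $F'$ is an inner set of this ladder, then $E(F')=b\setminus F'=E(F)-x$, which gives (I). Otherwise $F'$ is the top, which is timely and has phase $j^*+1$. The move has type $\alpha_{j^*}$, which gives (II).

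Under R3 the move has type $\alpha_{\theta(F)}$, and $F'$ is a non-inner set of phase $\theta(F)+1$. We must show that $F'$ is timely. This is clear if $J(F')=\emptyset$, so assume otherwise. We claim that $w(F')\le w(F)-1$. If $J(F)\ne\emptyset$, this follows from $J(F)\subseteq J(F')$, $w(F)>0$ and the advance of the phase. If $J(F)=\emptyset$, it follows from $w(F)=L$ and $w(F')\le L-1$. Since $\delta(F')\le\delta(F)+1$, inequality (3.2) passes from $F$ to $F'$. ■

*Proof of Proposition 3.1.* Consider $\pi_E$ at level $0$. It has no cluster, because no $E(F)$ is empty.

In case (I) of Lemma 3, the move opens nothing new. In case (II), by (3.3), a move of type $\alpha_{i-1}$ opens only moves of type $\alpha_i$, where $i=\theta(F')$. This proves S1.

Now consider a nonempty run that returns to its starting set. It contains a deletion, which must be made under R3. By Lemma 3 it therefore visits a timely set, and we may regard it as starting there. From a timely set of phase $i$ it makes either one move under R3 or $L$ moves along a ladder. All these moves have type $\alpha_i$, and the next timely set has phase $i+1$. Hence the run passes through all $L$ phases. In particular, it has at least three moves and involves every kind in $X$.

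No $P\in\mathcal P$ contains $X$. So a run using only kinds in $P$ never repeats a set, and the greatest length of such a run from $A$ is a potential. This proves S2.

Finally, $\pi_E(x,A+x)>\pi_E(x,A-x)$ would give a closed run of two moves, which we have excluded. Thus $\pi_E$ is point-non-increasing. ■

## 4. Hierarchies and $t$-clusters

For hierarchical clustering one wants to keep the members of a cluster when the threshold is raised. Call a kind $k$ *safe* if $H$ has no path from an addition type to $k^-$.

**Proposition 4.1.** *Let the scheme be admissible.*

- (i) *If $\pi$ obeys it at level $t$, and $\pi(x,A)\le t$ for all $x\in A$, then some $t$-cluster contains all the elements of $A$ of safe kinds.*
- (ii) *If $\pi$ obeys it at all levels, $A$ is a $t$-cluster and $t'>t$, then some $t'$-cluster contains all the elements of $A$ of safe kinds.*
- (iii) *If $k$ is not safe, then for some point-non-increasing ESD obeying the scheme at all levels, an element of kind $k$ lies in a $0$-cluster but in no $1$-cluster.*

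*Proof.* For (i), let $S$ consist of the addition types and all types reachable from them. Settle $S$ from $A$ by Lemma 1. Initially only additions are open, and no arc leaves $S$, so only $S$-moves are ever open. The run therefore ends at a $t$-cluster, and it removes no element of a safe kind. Item (ii) follows by applying (i) at level $t'$.

For (iii), take a path $\beta_1\to\dots\to\beta_m=k^-$ in which $\beta_1$ is an addition type. Let $U=\{x_1,\dots,x_m\}$, where $x_i$ has the kind underlying $\beta_i$. Say that $x_i$ is *done* in $A$ if $\beta_i$ is an addition type and $x_i\in A$, or if $\beta_i$ is a removal type and $x_i\notin A$. Let $E(A)$ consist of those $x_i$ that are not done and for which $i=1$ or $x_{i-1}$ is done. Put $\pi=2\pi_E$, except that $\pi(x_1,A)=1$ when $x_1\notin A$.

For $1\le t<2$ the open moves are given by $E$. For $0\le t<1$ they are the same, except that $x_1^+$ is never open. At these levels every open move increases the number of done elements, and the move of $x_i$ can trigger only that of $x_{i+1}$. The other levels are trivial, as in Section 3. So $\pi$ obeys the scheme at all levels and is point-non-increasing.

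The set in which nothing is done is a $0$-cluster containing $x_m$. The only $1$-cluster is the set in which everything is done, and it omits $x_m$. ■

**Corollary.** *An admissible scheme guarantees that every cluster extends to a cluster at each higher level iff $H$ has no arc from an addition type to a removal type.*

## 5. Particular Conditions and Examples

### A. One kind

If $K=\{k\}$, there is a knot only when both arcs $k^+\to k^-$ and $k^-\to k^+$ are present. Omitting the first arc gives exactly the weak decreasing ESD's, which include the non-increasing ones. Omitting the second gives the point-non-increasing ESD's satisfying (2.1c).

The remaining admissible possibility is $K\in\mathcal P$, and this covers integrable ESD's. Indeed, choose $t'>t$ so that $\pi$ takes no value in $(t,t']$. Then $f(A)-t'|A|$ is a potential at level $t$.

Thus Propositions 2.1, 2.4 and 2.5 of Genkin and Muchnik (1993) follow from the one-kind case of our results.

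### B. One element of each kind

Any ESD obeys at level $t$ the scheme in which $K=U$, $H$ is its own trigger relation, and $\mathcal P=\emptyset$. Richard's signed graph is obtained by replacing each arc $y^\varepsilon\to x^\eta$ with an arc $y\to x$ of sign $\varepsilon\eta$. A knot contains a path from some $x^+$ to $x^-$. This path gives a negative closed walk in the signed graph, and hence a negative cycle. So Proposition 2.1 contains the Boolean negative cycle theorem, also in the form that counts only triggers.

The improvement is strict. Consider the complete-linkage ESD

$$\pi_\omega(x,A)=\max_{y\in A+x}d_{xy},$$

where $d$ is symmetric. On five elements, let $d_{xy}=1$ on the sides of a pentagon and $d_{xy}=0$ otherwise. At level $0$, the move $y^-$ triggers $x^+$ whenever $xy$ is a side, so the signed graph has a negative cycle of length five. Additions trigger nothing, so there is no knot.

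The next proposition shows that, for non-decreasing ESD's, half of the ultrametric inequalities suffice.

**Proposition 5.1.** *Let $\pi$ be point-independent and non-decreasing in its set argument. Suppose $U$ is linearly ordered and (1.2) holds whenever $x$ precedes $y$. Then there is a $t$-cluster for each $t$.*

*Proof.* Let $x$ be the first element of a nonempty set $X\subseteq U$. Monotonicity gives (2.1d), so no removal triggers $x^-$. Point-independence shows that $x^+$ does not trigger it, and (1.2) shows the same for $y^+$ with $y\in X-x$. Hence no arc enters $x^-$ from $X^\pm$, and $X$ is not a knot. Apply Proposition 2.1. ■

For example, given a loopless digraph, put $\pi(x,A)=1$ if $x$ has an out-neighbor in $A$, and $\pi(x,A)=0$ otherwise. The $0$-clusters are the kernels. Proposition 5.1 then gives the theorem of Duchet (1980) that a kernel exists if every directed cycle contains an arc whose reverse is also present.

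### C. A mixed ESD

Our last example combines a non-increasing term, an integrable term and complete linkage. Partition $U$ into $U_a$ and $U_b$. For $x\in U_a$, let $\nu(x,A)$ be non-increasing in $A$. For $x\in U_b$, let

$$\nu(x,A)=g((A\cap U_b)+x)-g((A\cap U_b)-x),$$

where $g$ is an arbitrary set function.

**Proposition 5.2.** *For every symmetric $d$, the ESD $\pi=\max\{\pi_\omega,\nu\}$ has a $t$-cluster for each $t$.*

*Proof.* Use the two kinds $a$ and $b$. Suppose $y\in U_a$ and $y^+$ is open at $A$. Then $d_{xy}\le t$ for all $x\in A+y$, and adding $y$ increases no value of $\nu$. So $y^+$ triggers no removal. Also, $\pi(x,A+y)\ge\pi(x,A)$ for $x\in U_b$, so $y^+$ triggers no move of type $b^+$. We may therefore take $H$ with no arc from $a^+$ to another type. The only possible knot is then $\{b\}$.

Choose $t'>t$ so that $\nu$ takes no value in $(t,t']$. Let $n(A)$ count the pairs $(x,y)\in A\times A$ with $d_{xy}>t$, and put

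$$h(A)=g(A\cap U_b)-t'|A\cap U_b|.$$

An open addition of kind $b$ preserves $n$ and lowers $h$. An open removal of kind $b$ either lowers $n$, or preserves $n$ and lowers $h$. So the lexicographic rank of $(n(A),h(A))$ is a potential for $\{b\}$, and Proposition 2.1 applies. ■

## 6. Summary

We have solved the existence problem for conditions formed from ultrametric-type inequalities between kinds of elements and potentials on groups of kinds. Such a condition guarantees $t$-clusters exactly when each of its knots is covered by a potential. In that case a cluster can be reached from any subset by adding and removing single elements. The three conditions of Genkin and Muchnik and the Boolean negative cycle theorem are special cases. The same digraph determines which elements can be kept as the threshold grows.

The ESD's constructed to prove necessity are point-non-increasing and use many elements of each kind in the knot. We have not determined whether the criterion remains necessary when only point-independent ESD's are allowed.
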